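\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\SellerP}{\mathsf{SellerP}}
\newcommand{\BuyerP}{\mathsf{BuyerP}}
\newcommand{\SProfit}{\mathsf{SProfit}}
\newcommand{\BProfit}{\mathsf{BProfit}}
\newcommand{\RandOff}{\mathsf{RandOff}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\allowdisplaybreaks

\title{Two Exact Trade-offs between Seller Pricing and Buyer Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

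\begin{document}

\maketitle

\begin{abstract}
In bilateral trade with an independent value and cost, if one agent does poorly when making a take-it-or-leave-it offer, then the other must do well. We determine this trade-off exactly in two settings. First, for arbitrary distributions with finite means, we find the closure of the set of pairs $(s,t)$ such that the seller's and the buyer's optimal profits are the fractions $s$ and $t$ of the first-best gains-from-trade. Its lower boundary is the decreasing branch of the curve $s^s=t^t$. Second, when both distributions satisfy the monotone hazard rate condition, we find all nonnegative weights for which the weighted gains-from-trade of the two pricing mechanisms always cover the first-best. In particular, under this two-sided condition the random-offerer mechanism has worst-case ratio exactly $1-1/e$. This closes the gap between $1/(e-1)$ and $1-1/e$ left by Fei.
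\end{abstract}

\section{Introduction}

When a seller and a buyer bargain through one take-it-or-leave-it offer, either choice of offerer can waste almost all of the surplus. The two choices cannot both fail on the same instance, which is why a random choice works. This paper asks how much one offerer must achieve, given how little the other does.

\subsection{Model}
A seller has cost $c\sim G$ for an item and a buyer has value $v\sim F$. Throughout, $v$ and $c$ are independent and have finite means. The \textit{first-best} gains-from-trade is $\FB=\E[(v-c)^+]$, and ratios are taken only when $\FB>0$. We use the notation of \citet{Fei} for the following mechanisms.

\begin{itemize}
\item Seller pricing. The seller, knowing $c$, posts a profit-maximizing price, which the buyer accepts if it is at most $v$. The expected gains-from-trade is $\SellerP$, and the seller's expected profit is
\[\SProfit=\E_c\Big[\sup_{\pi}\,(\pi-c)\Pr_v[v\ge\pi]\Big]\le\SellerP.\]
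\item Buyer pricing. The buyer, knowing $v$, posts a utility-maximizing price, which the seller accepts if it is at least $c$. The expected gains-from-trade is $\BuyerP$, and the buyer's expected profit is
\[\BProfit=\E_v\Big[\sup_{\pi}\,(v-\pi)\Pr_c[c\le\pi]\Big]\le\BuyerP.\]
\item Random offerer. A fair coin selects one of the two, giving $\RandOff=\frac12(\SellerP+\BuyerP)$.
\end{itemize}

\begin{definition}
An instance is \textit{two-sided MHR} if $\Pr[v\ge\pi]$ and $\Pr[c\le\pi]$ are log-concave functions of $\pi$.
\end{definition}

For distributions with densities, this says that $v$ and $-c$ have monotone hazard rates. The definition also permits an atom at the highest value and at the lowest cost.

\begin{remark}\label{rem:sym}
Replacing $(v,c)$ by $(-c,-v)$ exchanges the seller's quantities with the buyer's. It preserves $\FB$ and the two-sided MHR property. Hence every inequality below has a mirror image.
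\end{remark}

\subsection{Our Results}
\citet{DMSW} proved that $\RandOff$ is a constant fraction of $\FB$. \citet{Fei} improved the fraction to $1/3.15$ by way of the inequalities
\begin{equation}\label{eq:fei}
(1-\lambda)\,\FB\le\ln(1/\lambda)\cdot\SProfit+\BProfit\qquad(0<\lambda<1).
\end{equation}
The same paper shows that $\FB\le(e-1)\,\SellerP$ when the buyer has a monotone hazard rate. Both results weight the two agents unequally, and so they suggest two questions.

\begin{problem}\label{prob:profit}
Which pairs $(\SProfit/\FB,\ \BProfit/\FB)$ can occur? In particular, what is the sharp form of \eqref{eq:fei}?
\end{problem}

\begin{problem}\label{prob:mhr}
For which $\alpha,\beta\ge0$ does $\FB\le\alpha\,\SellerP+\beta\,\BuyerP$ hold on all two-sided MHR instances?
\end{problem}

The later improvements that we know of concern equal weights. \citet{Jo} proved $\FB\le\frac{\pi}{2}(\SProfit+\BProfit)$, and \citet{BWZ} lowered the coefficient to the optimal $e/2$. This identifies one boundary point, $(1/e,1/e)$, of the set in Problem~\ref{prob:profit}. In Section~\ref{sec:profit} we determine the whole set, up to closure.

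The function $s\mapsto s^s$ decreases on $[0,1/e]$, increases on $[1/e,1]$, and equals $1$ at both ends. For $s\in[0,1]$, let $s^*$ be the point on the other side of $1/e$ at which it takes the same value, with $(1/e)^*=1/e$. Then $s\mapsto s^*$ is a continuous, strictly decreasing involution of $[0,1]$.

\begin{theorem}\label{thm:profit}
For any independent $v$ and $c$ with finite means and $\FB>0$,
\[\frac{\BProfit}{\FB}\ge\left(\frac{\SProfit}{\FB}\right)^{*}.\]
Conversely, every $(s,t)\in[0,1]^2$ with $t\ge s^*$ is a limit of the pairs $(\SProfit/\FB,\BProfit/\FB)$ of instances supported on $[0,1]$.
\end{theorem}

For example, if one agent's profit is at most a quarter of the first-best, then the other's is at least a half, and this is sharp. When $\SProfit=\FB/10$, the lower bound on $\BProfit/\FB$ is about $0.670$ from \eqref{eq:fei} and about $0.636$ from \citet{BWZ}. The true bound is about $0.729$.

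For Problem~\ref{prob:mhr}, even the case of equal weights was unresolved. The closing remark of \citet{Fei} places the infimum of $\RandOff/\FB$ over two-sided MHR instances between $1/(e-1)\approx0.582$ and $1-1/e\approx0.632$, and we know of no later improvement. Section~\ref{sec:mhr} solves the problem for all weights. Define
\begin{equation}\label{eq:m}
m(\alpha)=\frac{1}{e-1}\left((e-1-\alpha)^++\int_0^1e^{1-s}\,(e^s-1-\alpha s)^+\d s\right).
\end{equation}
This function is continuous and nonincreasing. Evaluating the integral gives
\[
m(\alpha)=\begin{cases}
\dfrac{e}{e-1}-\alpha&\text{if }\alpha\le1,\\[2mm]
\dfrac{e(1-h)-\alpha(e^{1-h}-1)}{e-1}&\text{if }\alpha=\dfrac{e^h-1}{h}\text{ with }0<h<1,\\[2mm]
0&\text{if }\alpha\ge e-1.
\end{cases}
\]

\begin{theorem}\label{thm:mhr}
Let $\alpha\ge\beta\ge0$. The inequality $\FB\le\alpha\,\SellerP+\beta\,\BuyerP$ holds on all two-sided MHR instances if and only if $\beta\ge m(\alpha)$. The same is true if we consider only those instances in which $F$ and $G$ are supported on $[0,1]$ and have continuous positive densities there.
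\end{theorem}

The case $\beta\ge\alpha$ follows by symmetry. The curved part of the boundary ends at Fei's pair $(e-1,0)$. Its other end is the inequality
\[\FB-\SellerP\le\frac{1}{e-1}\,\BuyerP,\]
which bounds the deadweight loss of one mechanism by the gains of the other.

\begin{corollary}\label{cor:coin}
Over two-sided MHR instances, $\inf\RandOff/\FB=1-1/e$. More generally, suppose the seller makes the offer with probability $w$ and the buyer otherwise. The worst-case ratio over these instances is $1-1/e$ if $1/e\le w\le1-1/e$, and is strictly smaller for all other $w$.
\end{corollary}

The inequality in Theorem~\ref{thm:profit} builds on the method of \citet{BWZ}, who randomly contract the efficient trade region in quantile space and read prices off its boundary. Such contractions appear earlier in \citet{BLWZ}. Our contribution there is an asymmetric family of contractions and weights, together with matching instances.

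Theorem~\ref{thm:mhr} needs a different argument. Profits do not suffice, because the capped exponential instances that make $e/2$ tight in \citet{BWZ} are two-sided MHR. We instead construct one potential function for each agent, in the manner of a verification argument in optimal control.

\subsection{More Related Work}
\citet{MS} showed that the first-best is in general unattainable by incentive compatible, individually rational and budget balanced mechanisms. \citet{LQRW} proved that the best such mechanism has worst-case ratio exactly $1/2$. For bounded distributions with an MHR buyer, \citet{LQW} found the corresponding ratio, about $0.7249$. The first guarantee for seller pricing against an MHR buyer, $1/e$, is due to \citet{BM}. \citet{HW} gave a geometric proof of \eqref{eq:fei}.

For unrestricted distributions, $\inf\RandOff/\FB$ is at least $1/e$ \citep{BWZ} and less than $0.437$ \citep{SC}. Theorem~\ref{thm:profit} concerns profits and does not determine that infimum.

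\section{The Trade-off between the Two Profits}\label{sec:profit}

\subsection{Notational Preparations}
For $x,y>0$, define
\[v(y)=\max\{\pi:\Pr[v\ge\pi]\ge e^{-y}\},\qquad c(x)=\min\{\pi:\Pr[c\le\pi]\ge e^{-x}\}.\]
If $x$ and $y$ are independent standard exponential variables, then $v(y)\sim F$ and $c(x)\sim G$. The surplus $z(x,y)=v(y)-c(x)$ is nondecreasing in both arguments, and $\FB=\iint z^+e^{-x-y}\d x\d y$.

The price $v(y)$ is accepted with probability at least $e^{-y}$. Conversely, a price accepted with probability $e^{-y_0}$ is at most $v(y)$ for all $y>y_0$. These facts and their mirror images give
\begin{equation}\label{eq:profits}
\SProfit=\int_0^\infty\sup_y\big(z^+e^{-x-y}\big)\d x,\qquad
\BProfit=\int_0^\infty\sup_x\big(z^+e^{-x-y}\big)\d y.
\end{equation}

To bound $\FB$ by a nonnegative combination of the profits, we may assume that $v(\cdot)$ and $c(\cdot)$ are bounded and Lipschitz. First, clipping both to $[-N,N]$ does not increase $z^+$, and the clipped $\FB$ converges to the original as $N\to\infty$. Second, for bounded functions, replace $z$ by
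\[\frac1\varepsilon\int_0^\varepsilon z(x+r,y+r)\d r.\]
This is the surplus of a Lipschitz instance. It is at least $z$, and by \eqref{eq:profits} each profit grows by a factor of at most $e^{2\varepsilon}$. We make this assumption in the next subsection.

\subsection{Proof of Lower Bound}
Let $\Omega=\{z>0\}$, and write $z_x,z_y$ for the partial derivatives. Every translate of $\Omega$ defines a pricing strategy for each agent.

\begin{lemma}\label{lem:shift}
For all $\xi,\eta\ge0$,
\begin{align*}
\iint_\Omega(z-z_y)(x+\xi,y+\eta)\,e^{-x-y}\d x\d y&\le e^{\xi+\eta}\,\SProfit,\\
\iint_\Omega(z-z_x)(x+\xi,y+\eta)\,e^{-x-y}\d x\d y&\le e^{\xi+\eta}\,\BProfit.
\end{align*}
\end{lemma}
\begin{proof}
For fixed $x$, the section of $\Omega$ is empty or an interval $(y_0,\infty)$. In the latter case, the first integral over this section equals
\[z(x+\xi,y_0+\eta)\,e^{-x-y_0}\le e^{\xi+\eta}\sup_y\big(z(x+\xi,y)^+e^{-(x+\xi)-y}\big).\]
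Integrate over $x$ and use \eqref{eq:profits}. The second inequality is symmetric.
\end{proof}

We now average over translates in such a way that nothing else is lost.

\begin{lemma}\label{lem:linear}
Let $0<s<1/e$ and $t=s^*$. Put $p=\ln(1/s)>1$ and $q=\ln(1/t)\in(0,1)$. Then
\[(t-s)\,\FB\le(p-1)\,\SProfit+(1-q)\,\BProfit.\]
\end{lemma}
\begin{proof}
The relation $t=s^*$ says that $pe^{-p}=qe^{-q}$. Let $\delta=p-q$. The function $k(u)=pe^{-\delta u}$ then decreases from $p$ to $q$ on $[0,1]$. Define the nonnegative weights
\[w_S(u)=\frac{p\,(k(u)-q)}{\delta},\qquad w_B(u)=\frac{q\,(p-k(u))}{\delta}.\]
They satisfy
\[w_S+w_B=k,\quad w_S'=-pk,\quad w_B'=qk,\quad w_S(0)=p,\quad w_B(1)=q,\quad w_S(1)=w_B(0)=0.\]
Evaluate $z$ and its derivatives at $(x+q(1-u),\,y+pu)$. For almost every $u$,
\[w_S\,(z-z_y)+w_B\,(z-z_x)=-\frac{\d}{\d u}\left[\frac{w_S(u)}{p}\,v(y+pu)+\frac{w_B(u)}{q}\,c\big(x+q(1-u)\big)\right].\]
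The integral over $u\in[0,1]$ is therefore $v(y)-c(x)$. Integrating over $\Omega$ and applying Lemma~\ref{lem:shift}, we get
\[\FB\le\SProfit\int_0^1w_S\,e^{q+\delta u}\d u+\BProfit\int_0^1w_B\,e^{q+\delta u}\d u.\]
We have $k(u)e^{q+\delta u}=pe^q$ and $\int_0^1e^{q+\delta u}\d u=e^q/q$. So the two integrals are $(p-1)pe^q/\delta$ and $(1-q)pe^q/\delta$. Finally, $\delta/(pe^q)=e^{-q}-e^{-p}=t-s$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:profit}]
Since $ps=qt$, we have $(p-1)s+(1-q)t=t-s$. Thus Lemma~\ref{lem:linear} and its mirror image provide, for every $s\in(0,1)\setminus\{1/e\}$, a valid linear inequality with positive coefficients that is an equality at $(s,s^*)$.

Suppose an instance had profit ratios $(s_0,t_0)$ with $t_0<s_0^*$. Then $s_0<1$, and some $s\ne1/e$ slightly larger than $s_0$ satisfies $s^*>t_0$. The inequality through $(s,s^*)$ would be violated.
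\end{proof}

\begin{remark}
As $p,q\to1$, the weights tend to $1-u$ and $u$, and the proof of Lemma~\ref{lem:linear} becomes that of \citet{BWZ}.
\end{remark}

\subsection{Proof of Upper Bound}
\begin{proof}[Proof of the converse in Theorem~\ref{thm:profit}]
We first approach the boundary curve. For $\theta>0$, put
\[r=\frac{\theta}{1+\theta},\qquad s=r^{1+\theta},\qquad t=r^\theta.\]
Then $s<t$ and $s\ln s=t\ln t$, so $t=s^*$. As $\theta$ varies, $s$ takes every value in $(0,1/e)$.

Consider the instance on $[0,1]$ given by
\[\Pr[c\le\pi]=\pi^\theta,\qquad\Pr[v\ge\pi]=\min\{1,(\varepsilon/\pi)^{1+\theta}\}\qquad(0<\pi\le1),\]
and let $N=\varepsilon^{1+\theta}\ln(1/\varepsilon)$. Then $\FB=\int_0^1\Pr[c\le\pi]\Pr[v\ge\pi]\d\pi\ge N$.

A seller with cost $c\ge\varepsilon$ earns at most $\max_{\pi>0}(\pi-c)(\varepsilon/\pi)^{1+\theta}=s\,\varepsilon^{1+\theta}c^{-\theta}/\theta$. The remaining sellers have mass $\varepsilon^\theta$ and earn at most $\varepsilon$. A buyer with value $v$ earns $t\,v^{1+\theta}/(1+\theta)$, and the atom at $v=1$ has mass $\varepsilon^{1+\theta}$. Integrating gives
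\[\SProfit\le sN+\varepsilon^{1+\theta},\qquad\BProfit\le tN+\varepsilon^{1+\theta}.\]
As $\varepsilon\to0$, every limit point of the profit ratios is coordinatewise at most $(s,t)$. By Lemma~\ref{lem:linear} it equals $(s,t)$. Symmetry and closure give the whole curve $t=s^*$.

Next, take any instance on $[0,1]$ and any $\kappa>0$. With probability $1-\eta$ replace the cost by $1$, and independently with probability $\kappa\eta$ replace the value by $2$. The new seller type earns $\kappa\eta$, and the new buyer type earns $1$ when $\eta\le1/2$. The profit of an original seller changes by $O(\eta)$, and that of an original buyer is multiplied by $\eta$. So, up to $O(\eta^2)$, the first-best and the two profits become
\[\eta(\FB+\kappa),\qquad\eta(\SProfit+\kappa),\qquad\eta(\BProfit+\kappa).\]
Rescale to $[0,1]$, let $\eta\to0$, and vary $\kappa$. We find that the closure of the attainable set contains the segment from any of its points to $(1,1)$. The segments starting on the curve cover $\{(s,t)\in[0,1]^2:t\ge s^*\}$.
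\end{proof}

\section{The Trade-off under the Two-Sided MHR Condition}\label{sec:mhr}

\subsection{Preliminaries}
We keep the exponential variables $x,y$ and the surplus $z=v(y)-c(x)$, but no longer assume boundedness. The two-sided MHR condition says that $v(\cdot)$ is concave and $c(\cdot)$ is convex. All derivatives in this section are right derivatives. Set
\[a=-c'(x),\qquad b=v'(y).\]
These are nonnegative and nonincreasing in $x$ and $y$, respectively. When densities $f,g$ exist, they are the inverse hazard rates $G(c)/g(c)$ and $(1-F(v))/f(v)$. The usual first-order condition for an optimal price takes the following form.

\begin{proposition}\label{prop:trade}
On a two-sided MHR instance, $\SellerP=\E[z\one\{z\ge b\}]$ and $\BuyerP=\E[z\one\{z\ge a\}]$.
\end{proposition}
\begin{proof}
Fix $x$. If $z\le0$ for all $y$, this seller contributes zero to both sides of the first identity. Otherwise she maximizes $ze^{-y}$, whose derivative is $(b-z)e^{-y}$. The factor $b-z$ is strictly decreasing while $b>0$, and is negative once $b=0$. So there is a unique maximizer $y^*\ge0$, and $v(\cdot)$ is strictly increasing up to $y^*$. Trade occurs when $y\ge y^*$, which up to a null set is the event $z\ge b$. The second identity is symmetric.
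\end{proof}

Dropping the positive parts in \eqref{eq:m} shows that
\begin{equation}\label{eq:sum}
\alpha+m(\alpha)\ge\frac{e}{e-1},\qquad\text{with equality if and only if }\alpha\le1.
\end{equation}

\subsection{Proof of Lower Bound}
The first lemma reduces the problem to a pointwise inequality in the three numbers $z,a,b$.

\begin{lemma}\label{lem:potential}
Suppose $V(z,a,b)$ and $W(z,a,b)$ are Borel functions on $z>0$, $a,b\ge0$ with the following properties.
\begin{enumerate}
\item[\textup{(P1)}] $bV_z-V+aW_z-W\ge z\,\big(1-\alpha\one\{z\ge b\}-\beta\one\{z\ge a\}\big)$.
\item[\textup{(P2)}] As functions of $z$, both are right-continuous and piecewise $C^1$, and all their jumps are upward. For some constant $L$, we have $|V_z|,|W_z|\le L$ and $|V|,|W|\le L(z+a+b)$.
\item[\textup{(P3)}] $V$ is nonincreasing in $b$, $W$ is nonincreasing in $a$, and both are nonnegative.
\end{enumerate}
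Then $\FB\le\alpha\,\SellerP+\beta\,\BuyerP$ on every two-sided MHR instance.
\end{lemma}
\begin{proof}
Integration by parts shows that $\E[a\one\{z>0\}]$ and $\E[b\one\{z>0\}]$ are at most $\FB$. So all terms in (P1) are integrable on $\{z>0\}$.

Fix $x$, which also fixes $a$. On the interval $(y_0,\infty)$ where $z>0$, let $\omega(y)=V(z(y),a,b(y))$. For $y'>y$ we have $b(y')\le b(y)$, and hence
\[\omega(y')-\omega(y)\ge V(z(y'),a,b(y))-V(z(y),a,b(y))\ge-L\,(z(y')-z(y)).\]
Thus $\omega$ is the sum of a nondecreasing function and a locally Lipschitz function, and $\omega'\ge bV_z$ almost everywhere. For $y_0<y_1<y_2$ it follows that
\[\int_{y_1}^{y_2}(bV_z-V)e^{-y}\d y\le\omega(y_2)e^{-y_2}-\omega(y_1)e^{-y_1}\le\omega(y_2)e^{-y_2}.\]
The right side tends to $0$ as $y_2\to\infty$, because $z$ is concave in $y$ and so $\omega$ grows at most linearly. Therefore $\E[(bV_z-V)\one\{z>0\}]\le0$. In the same way, $\E[(aW_z-W)\one\{z>0\}]\le0$. Now integrate (P1) over $\{z>0\}$ and use Proposition~\ref{prop:trade}.
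\end{proof}

We construct $V$ and $W$ for $1<\alpha<e-1$ and $\beta=m(\alpha)$. Let $h\in(0,1)$ solve $e^h-1=\alpha h$, and put
\[\gamma=\alpha-1,\qquad\ell=\alpha+\beta-1.\]
By the monotonicity of $m$ and by \eqref{eq:sum},
\begin{equation}\label{eq:const}
0\le\beta\le\frac1{e-1}\le\ell.
\end{equation}

For a function $\phi$ on $[0,1]$, write $(I\phi)(z)=\int_0^ze^{z-s}\phi(s)\d s$, so that $(I\phi)'-I\phi=\phi$. Define on $[0,1]$
\[A=e^z-1-z,\qquad P=(z-1)e^z+1,\qquad M=(A-\gamma z)^+.\]
The function $M$ vanishes exactly on $[0,h]$. For $z\ge h$,
\begin{equation}\label{eq:M}
zM'-M=P,\qquad M'-M=\alpha z-\gamma>0,
\end{equation}
where positivity holds because $\alpha h-\gamma=M'(h)>0$. Next define
\[K=I\big(P\one_{[h,1]}\big),\qquad J=z\int_0^z\frac{K(s)}{s^2}\d s,\qquad C=J'-J,\qquad Z=M-C,\qquad Y=IZ.\]
These five functions are continuous and vanish on $[0,h]$. Directly from the definitions,
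\begin{equation}\label{eq:J}
zJ'-J=K\ge0,\qquad zJ''=K'=K+P\one_{[h,1]},\qquad J+Y=IM.
\end{equation}
Finally, let
\[\ell_1=J(1)+(1-\beta)(e-2),\qquad\ell_2=Y(1).\]

\begin{lemma}\label{lem:aux}
The following hold on $[0,1]$.
\begin{enumerate}
\item[\textup{(i)}] $C\le A/2$.
\item[\textup{(ii)}] $0\le Z\le M/2$ and $Z'\ge Z$. The function $Y$ is nonnegative and convex.
\item[\textup{(iii)}] For $z>h$, we have $zY''-zY'+Y=\int_h^z(\alpha s-\gamma)(1+z-s)e^{z-s}\d s$.
\item[\textup{(iv)}] $\ell_1,\ell_2\ge0$ and $\ell_1+\ell_2=\ell$. Moreover, $\gamma+Z(1)\le\ell$ and $C(1)\le\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:J}, $0\le zJ''\le IP+P=z^2e^z/2$. Hence $0\le J'\le P/2$, and
\[C=\int_0^z(1-z+s)J''(s)\d s\le\frac12\int_0^z(1-z+s)\,se^s\d s=\frac A2.\]

(ii) By \eqref{eq:J}, $zC'-C=P\one_{[h,1]}-J'$. With \eqref{eq:M}, this gives $zZ'-Z=J'$. So for $z\ge h$,
\[0\le\left(\frac Zz\right)'=\frac{J'}{z^2}\le\frac{P}{2z^2}=\frac12\left(\frac Mz\right)'.\]
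Integrating from $h$ gives $0\le Z\le M/2$. Also $Z'=(Z+J')/z\ge Z$. Finally, $Y\ge0$, $Y'=Y+Z\ge0$ and $Y''=Y'+Z'\ge0$.

(iii) For $z>h$, the operator $\phi\mapsto z\phi''-z\phi'+\phi$ sends $J$ to $P$. It sends $IM$ to $zM'+IM=P+M+IM$. Hence it sends $Y=IM-J$ to $M+IM$. By \eqref{eq:M}, $M=I\phi$ for $\phi(s)=(\alpha s-\gamma)\one_{[h,1]}(s)$, and $I\phi+I(I\phi)$ is the stated integral.

(iv) Nonnegativity follows from (ii) and \eqref{eq:const}. By \eqref{eq:m}, $(e-1)\beta=M(1)+(IM)(1)$, where $M(1)=e-1-\alpha$. Therefore
\[\ell_1+\ell_2=(IM)(1)+(1-\beta)(e-2)=\alpha+\beta-1=\ell.\]
Next, $Z(1)\le M(1)/2\le(e-1)\beta/2\le\beta=\ell-\gamma$. Finally, $C(1)\le(e-2)/2<1/(e-1)\le\ell$.
\end{proof}

The potentials $V$ and $W$ are homogeneous of degree one in $(z,a,b)$. When $z<\max(a,b)$, we may therefore normalize so that $\max(a,b)=1$. They are given by the following table, in which functions without a displayed argument are evaluated at $z$.
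\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|l|l|l}
&\text{region}&V&W\\\hline
R_0&z\ge\max(a,b)&\ell_1z+\ell_2a&\ell_2z+\ell_1b\\
R_1&a\le b=1,\ z<1&A+J-aJ'-\beta T&C\\
R_2&b<a=1,\ z<hb&b\,A(z/b)&0\\
R_3&b<a=1,\ hb\le z<b&\gamma z+Z&Y-bY'+U\\
R_4&b<a=1,\ b\le z<1&\gamma z+Z&(1-b)Y+\ell bz
\end{array}
\]
Here
\[T=\int_{\min(a,z)}^zs\,e^{z-s}\d s,\qquad U=\int_{hb}^z(\alpha s-\gamma b)\,e^{z-s}\d s.\]
The formulas are chosen so that the proof of Lemma~\ref{lem:potential} loses nothing on the instance in Section~\ref{subsec:upper}. We check the three properties in turn.

\begin{lemma}\label{lem:P1}
$V$ and $W$ satisfy \textup{(P1)}.
\end{lemma}
\begin{proof}
Both sides of (P1) are homogeneous of degree one, so we may use the normalization in the table. The identities $A'-A=z$, $J'-J=C$ and $Y'-Y=Z$ give
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
&bV_z-V&aW_z-W\\\hline
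R_0&\ell_1b-\ell_1z-\ell_2a&\ell_2a-\ell_2z-\ell_1b\\
R_1&z+C-aC'-\beta z\one\{z\ge a\}&aC'-C\\
R_2&z&0\\
R_3&\gamma b+bZ'-\gamma z-Z&Z-bZ'+\alpha z-\gamma b\\
R_4&\gamma b+bZ'-\gamma z-Z&(1-b)Z+\ell b(1-z)
\end{array}
\]
In the first four rows, the sum equals the right side of (P1). In the last row it exceeds the right side by $b\,(\gamma+Z'-Z+\ell(1-z))$, which is nonnegative by Lemma~\ref{lem:aux}(ii).
\end{proof}

\begin{lemma}\label{lem:P2}
$V$ and $W$ satisfy \textup{(P2)}.
\end{lemma}
\begin{proof}
The formulas in $R_0$ are linear. The other formulas and their $z$-derivatives are bounded on the normalized regions. So the constant $L$ exists by homogeneity, and it remains to examine the jumps.

Suppose $a\le b=1$. A jump can occur only at $z=1$. There $W$ moves from $C(1)$ up to $\ell$. The left limit of $V$ is
\[e-2+J(1)-aJ'(1)-\beta\int_a^1se^{1-s}\d s.\]
This is convex in $a\in[0,1]$, since $se^{1-s}$ is increasing there. It equals $\ell_1$ at $a=0$, and it equals $A(1)-C(1)=\gamma+Z(1)\le\ell$ at $a=1$. It is therefore at most $\ell_1+\ell_2a$, as required.

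Suppose $b<a=1$. Both functions are continuous at $z=hb$, because $A(h)=\gamma h$. At $z=1$, the function $W$ is continuous and $V$ moves from $\gamma+Z(1)$ up to $\ell$. At $z=b>0$, the function $V$ is continuous and $W$ jumps by $b^2(\ell-Q)$, where
\[Q=\int_h^1(\alpha r-\gamma)e^{b(1-r)}\d r-\frac{Z(b)}{b}.\]
We bound $Q$ in two ways. Since $Z\ge0$ and $b\le1$, \eqref{eq:M} gives
\begin{equation}\label{eq:Q1}
Q\le M(1)=e-1-\alpha.
\end{equation}

For the second bound, observe that $\int_0^h(\alpha r-\gamma)e^{-r}\d r=e^{-h}(e^h-1-\alpha h)=0$. The integrand changes sign once, from negative to positive. Multiplying it by the positive increasing function $e^{b+(1-b)r}$ shows that $\int_0^h(\alpha r-\gamma)e^{b(1-r)}\d r\ge0$. As $\alpha r-\gamma=r-\gamma(1-r)$, we obtain
\[\int_h^1(\alpha r-\gamma)e^{b(1-r)}\d r\le\int_0^1\big(r-\gamma(1-r)\big)e^{b(1-r)}\d r\le\frac{A(b)}{b^2}-\frac\gamma2.\]
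Lemma~\ref{lem:aux}(i) gives $Z(b)\ge A(b)/2-\gamma b$. Hence
\begin{equation}\label{eq:Q2}
Q\le\Big(1-\frac b2\Big)\frac{A(b)}{b^2}+\frac\gamma2\le\frac\alpha2,
\end{equation}
where we used $A(b)/b^2=\sum_{n\ge0}b^n/(n+2)!\le\frac12\sum_{n\ge0}(b/2)^n$.

Adding \eqref{eq:Q1} to twice \eqref{eq:Q2} gives $Q\le(e-1)/3$. Since $(e-1)^2<3$, we conclude that $Q<1/(e-1)\le\ell$.
\end{proof}

\begin{lemma}\label{lem:P3}
$V$ and $W$ satisfy \textup{(P3)}.
\end{lemma}
\begin{proof}
\textit{Monotonicity of $V$.} Fix $z$ and $a$, and let $b$ increase. If $z\ge a$, we pass from $R_0$ to $R_1$ at $b=z$. By the comparison at $z=1$ in Lemma~\ref{lem:P2}, $V$ can only drop there. If $z<a$, we pass through $R_4$, $R_3$, possibly $R_2$, and then $R_1$, and $V$ is continuous throughout. Indeed, at $a=b=1$ the formula in $R_1$ is $A-C$, which equals $A$ for $z\le h$ and $\gamma z+Z$ for $z\ge h$.

In $R_0$, $R_3$ and $R_4$, the function $V$ does not depend on $b$. In $R_2$ it is nonincreasing in $b$, because $A(s)/s$ is increasing. In $R_1$, Euler's identity for homogeneous functions and \eqref{eq:J} give
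\begin{equation}\label{eq:Vb}
-V_b=zV_z+aV_a-V=P+K-aK'-\beta\int_{\min(a,z)}^zs(1+z-s)e^{z-s}\d s.
\end{equation}
We have $K'\le K+P$ and $e^{-z}P=z-1+e^{-z}\ge z^2/2-z^3/6\ge z^2/3$. Therefore
\[P+K-aK'\ge(1-a)P\ge\tfrac13(1-a)z^2e^z.\]
If $a<z$, use $1+z-s\le e^{z-s}$, substitute $s=zr$, and apply the convexity of the exponential:
\begin{align*}
\int_a^zs(1+z-s)e^{z-s}\d s
&\le z^2e^z\int_{a/z}^1re^{z(1-2r)}\d r\\
&\le z^2e^z\int_{a/z}^1\Big((1-z)r+z\,re^{1-2r}\Big)\d r\\
&\le z^2e^z\left(\frac{1-z}{2}+\frac{z-a}{2}\right)=\tfrac12(1-a)z^2e^z.
\end{align*}
The last line uses $re^{1-2r}\le1/2$. Since $\beta\le1/(e-1)<2/3$, the right side of \eqref{eq:Vb} is nonnegative.

\textit{Monotonicity of $W$.} Fix $z$ and $b$, and let $a$ increase. If $z\ge b$, we pass continuously from $R_0$ to $R_4$. If $z<b$, we pass from $R_1$ to $R_2$ or $R_3$. This too is continuous: at $a=b=1$ we have $C=0$ for $z<h$, and $Y-Y'+U=M-Z=C$ for $z\ge h$.

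In $R_0$, $R_1$ and $R_2$, the function $W$ does not depend on $a$. In $R_4$, Euler's identity gives
\[-W_a=zW_z+bW_b-W=(1-b)(zY'-Y)+b(\ell z-Y).\]
Both terms are nonnegative, because $Y$ is convex with $Y(0)=0$ and $Y(1)=\ell_2\le\ell$. In $R_3$ it gives
\[-W_a=zY'-Y-bzY''+\int_{hb}^z(\alpha s-\gamma b)(1+z-s)e^{z-s}\d s.\]
The integrand is positive by \eqref{eq:M}. If $z\le h$, the other terms vanish. If $z>h$, the whole expression is nonincreasing in $b$, and it vanishes at $b=1$ by Lemma~\ref{lem:aux}(iii). So it is nonnegative in both cases.

\textit{Nonnegativity.} Since $J$ and $Y$ vanish near $0$, the table gives $V=O(1/b)$ as $b\to\infty$ and $W=O(1/a)$ as $a\to\infty$, with the other variables fixed. Monotonicity now implies $V,W\ge0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:mhr}]
Lemmas~\ref{lem:potential} and \ref{lem:P1}--\ref{lem:P3} give
\[\FB\le\alpha\,\SellerP+m(\alpha)\,\BuyerP\]
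for $1<\alpha<e-1$. By continuity it holds at $\alpha=1$ and $\alpha=e-1$, and hence for all $\alpha\ge1$.

Suppose $\alpha<1$ and $\alpha\ge\beta\ge m(\alpha)=\frac e{e-1}-\alpha$. Then $\alpha>\frac1{e-1}$, so $(\alpha,m(\alpha))$ lies on the segment between $(1,\frac1{e-1})$ and $(\frac1{e-1},1)$. The inequality holds at the first endpoint, and by Remark~\ref{rem:sym} at the second. So it holds along the segment.
\end{proof}

\subsection{Proof of Upper Bound}\label{subsec:upper}
The hard instances have a parameter $h\in[0,1]$. The cases $h=1$ and $h=0$ are the limits of the two examples of \citet{Fei}.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:mhr}]
There is nothing to prove if $\alpha\ge e-1$. Otherwise let $h=0$ if $\alpha\le1$, and let $h\in(0,1)$ solve $e^h-1=\alpha h$ if $\alpha>1$. Consider the two-sided MHR instance
\[v(y)=\min(y,1),\qquad c(x)=(1-h-x)^+.\]
The cost has an atom of mass $e^{h-1}$ at $0$ and density $e^{c+h-1}$ on $(0,1-h)$. We have $b=\one\{v<1\}$ and $a=\one\{c>0\}$. By Proposition~\ref{prop:trade}, seller pricing realizes a positive surplus exactly when $v=1$, and buyer pricing exactly when $c=0$. Thus
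\[\BuyerP=e^{h-1}\,\E[v]=e^{h-2}(e-1).\]
Given $c=1-s$, the first-best is $(e^s-1)/e$ and seller pricing yields $s/e$. Therefore
\[\FB-\alpha\,\SellerP=e^{h-2}\left(e-1-\alpha+\int_h^1e^{1-s}(e^s-1-\alpha s)\d s\right)=m(\alpha)\,\BuyerP.\]
So the inequality fails whenever $\beta<m(\alpha)$.

It remains to approximate this instance by ones with continuous positive densities on $[0,1]$. Choose continuous, positive, nonincreasing functions $a_n,b_n$ on $[0,\infty)$, each of integral $1$ and proportional to $e^{-u}$ for large $u$. We can arrange that $b_n\to\one_{[0,1)}$ and $a_n\to\one_{[0,1-h)}$ almost everywhere and in $L^1[\varepsilon,\infty)$ for each $\varepsilon>0$. To do so, smooth the steps, add vanishing exponential tails, and place the remaining mass of $a_n$ in a narrowing spike at $0$.

Put $v_n(y)=\int_0^yb_n$ and $c_n(x)=\int_x^\infty a_n$. These instances are two-sided MHR. Their densities, $e^{-y}/b_n(y)$ at $v_n(y)$ and $e^{-x}/a_n(x)$ at $c_n(x)$, are continuous and positive on $[0,1]$. The triples $(z_n,a_n,b_n)$ converge almost surely to $(z,a,b)$, and the events $\{z=a>0\}$ and $\{z=b>0\}$ are null. By Proposition~\ref{prop:trade} and bounded convergence, $\FB$, $\SellerP$ and $\BuyerP$ all converge. Hence the inequality also fails for large $n$.
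\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coin}]
By symmetry assume $w\ge1/2$. By Theorem~\ref{thm:mhr}, a ratio $\rho>0$ is guaranteed if and only if $\alpha=w/\rho$ satisfies $\alpha+m(\alpha)\le1/\rho$. By \eqref{eq:sum}, this forces $\rho\le1-1/e$. For $\rho=1-1/e$ it holds if and only if $\alpha\le1$, that is, $w\le1-1/e$.
\end{proof}

\end{document}
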